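\documentclass[a4paper, 10pt, conference, onecolumn]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\def\tr{\mathop{\rm Tr}\nolimits}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ev}[1]{\langle #1\rangle}

\title{\LARGE \bf An exact robust stability criterion for linear quantum networks containing strong unsaturated Kerr media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a necessary and sufficient robust stability condition for a linear quantum network containing any number of strong unsaturated Kerr media. The network may contain amplifiers and squeezers and may be unstable. We assume that each Kerr mode is directly exposed to noise, as it is when it has internal loss. The mean photon number is then exponentially ultimately bounded, uniformly over all sufficiently strong Kerr nonlinearities, if and only if the drift matrix averaged over the phases of the Kerr modes is Hurwitz. In this result the transient is bounded by an initial moment of order $1+\varepsilon$. For networks without resonant couplings, including all networks with one Kerr mode, the same condition is equivalent to mean square stability in the usual sense at every nonzero Kerr strength. A two cavity example shows that the strength requirement cannot be removed in general, that the criterion can hold when the classical equations are unstable at every strength, and that the quartic Hamiltonian is the critical power.
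\end{abstract}

\section{Introduction}\label{sec:intro}
A Kerr medium in an optical cavity is modelled by a term $\chi(a^*)^2a^2$ in the Hamiltonian. When such cavities are connected to amplifiers, squeezers and feedback loops, a basic question is whether the number of photons in the network stays bounded. The quantum small gain theorem \cite{PUJ}, the quantum Popov criteria \cite{JPU,PET} and related results such as \cite{SVP} give sufficient conditions for this kind of stability, using the dissipation inequalities of \cite{JG}. They treat the nonlinearity as a perturbation of a stable linear system. The paper \cite{PET} points out that the Kerr Hamiltonian lies in no finite sector. It therefore replaces this Hamiltonian by a saturated one, and proves the stability of a single lossy cavity.

Results which do allow for the quartic Hamiltonian rely on special structure. There are exact solutions for one mode \cite{DW,RC}, and moment bounds based on multi-photon dissipation \cite{GMR}. The recent paper \cite{KMHM} treats a driven lossy Kerr mode, and weak Kerr perturbations of linear systems under a contraction condition. It also shows that the existence of a steady state is undecidable for general polynomial generators. The paper \cite{PC} describes how a Hamiltonian nonlinearity can cut off a linear instability and studies particular models, and \cite{TSZ} studies noise induced escape in a nonlinear dimer with gain and loss. We know of no earlier necessary and sufficient condition for a general linear network, even with one Kerr mode.

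In this paper we obtain such a condition. It requires that each Kerr mode has positive net damping, and that the linear system obtained by deleting the Kerr modes is stable. The reason is that a highly excited Kerr mode is detuned from the rest of the network. The difficulty is that two or more Kerr modes can lock to a common frequency and then grow together. For the classical equations this does happen, and increasing $\chi$ cannot help, since $\chi$ can be removed by rescaling the amplitudes. In the quantum system with about $R$ photons, a resonance has a width of order $\sqrt{R/\chi}$ in photon number, whereas shot noise spreads the photon number over a width of order $\sqrt R$. We prove that for large $\chi$ this defeats all of the resonances at once, uniformly in time and amplitude.

The proof applies a Lyapunov operator to the \emph{square} of the density operator. This produces an extra dissipation term, and an uncertainty inequality shows that this term dominates the contribution of the resonances. The price is an arbitrarily small loss in the order of the initial moment. No such loss occurs when there are no resonant couplings.

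Several ingredients have classical antecedents. Correcting a Lyapunov function so as to average out fast oscillations at high energy is the method of \cite{HM}. The fact that noise limits the time spent near resonances underlies finite time averaging theorems such as \cite{KP}. The use of an $L^2$ estimate in the presence of a fast conservative motion is familiar from \cite{CKRZ}. Stabilization by noise together with an amplitude dependent frequency was proposed for population models in \cite{ASS}.

Section \ref{sec:systems} defines the class of systems, and states and proves the stability criteria. Section \ref{sec:example} analyzes a pair of coupled cavities. This example is stable with strong unsaturated Kerr media, but is unstable if the media saturate at any level. Section \ref{sec:conclusions} contains conclusions.

\section{Robust Stability of Quantum Networks with Kerr Nonlinearities}\label{sec:systems}
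We consider open quantum systems $(S,L,H)$ with $S=I$ and with $n$ modes $a_1,\dots,a_n$, of which the first $m\ge1$ are called Kerr modes. As in \cite{PET}, $^*$ denotes the adjoint, $^\#$ the entrywise adjoint or conjugate, and $^\dagger$ its transpose. Let
\[
x=\begin{bmatrix}a\\ a^\#\end{bmatrix},\qquad \hat n_j=a_j^*a_j,\qquad \Lambda=1+\sum_{j=1}^n\hat n_j .
\]
The Hamiltonian and the vector of coupling operators are
\begin{equation}\label{HL}
H=\tfrac12x^\dagger Mx+f(\hat n_1,\dots,\hat n_m),\qquad L=\begin{bmatrix}N_1&N_2\end{bmatrix}x .
\end{equation}
Here $M=\left[\begin{smallmatrix}M_1&M_2\\ M_2^\#&M_1^\#\end{smallmatrix}\right]$ is a known Hermitian matrix, and $N_1,N_2$ are known matrices. The uncertain function $f$ is real and polynomially bounded on $\NN^m$, where $\NN=\{0,1,\dots\}$. Writing $L_w$ for the components of $L$, the generator is
\[
\G(X)=i[H,X]+\tfrac12\sum_w\big(L_w^*[X,L_w]+[L_w^*,X]L_w\big).
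\]
We write $\G_0$ for the generator with $f=0$. Then $\G_0(x)=Fx$, where
\[
F=-iJM-\tfrac12JN^\dagger JN=\begin{bmatrix}F_1&F_2\\ F_2^\#&F_1^\#\end{bmatrix},\quad
N=\begin{bmatrix}N_1&N_2\\ N_2^\#&N_1^\#\end{bmatrix},\quad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.
\]
The matrix $F$ need not be Hurwitz. The state at time $t$ is denoted by $\rho_t$ (see Lemma \ref{L1}), and $\ev{X}_t=\tr(X\rho_t)$.

A monomial in the entries of $x$ has \emph{charge} $k\in\mathbb Z^m$ if it changes $(\hat n_1,\dots,\hat n_m)$ by $k$. The \emph{averaged drift matrix} $\hat F$ is defined by $\hat F_{jl}=F_{jl}$ if $x_j$ and $x_l$ have the same charge, and $\hat F_{jl}=0$ otherwise. This is the average of $F$ over independent phase rotations of the Kerr modes. Thus $\hat F$ is Hurwitz if and only if
\begin{enumerate}
\item ${\rm Re}\,F_{jj}<0$ for $j=1,\dots,m$; and
\item the matrix obtained from $F$ by deleting the rows and columns of $a_j$ and $a_j^*$, $j\le m$, is Hurwitz (or empty).
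\end{enumerate}

We now define two sets of nonlinearities. Let $\mathcal K=\{k\in\mathbb Z^m:1\le|k|_1\le2\}$, and let $e_j$ denote the unit vectors. Given a function $f_0$ on $\NN^m$ and $k\in\mathcal K$, the corresponding transition frequency is
\[
\omega_k(\nu)=f_0(\nu+k)-f_0(\nu),\qquad \nu,\ \nu+k\in\NN^m .
\]
For $\chi>0$ and $\delta\ge0$, the set $\W_1(\chi,\delta)$ consists of those $f$ for which there is an $f_0$ with $|f-f_0|\le\delta$ and with the following two properties for every $k\in\mathcal K$. First, $\omega_k$ is monotone along each line parallel to a coordinate axis. Second, there is an index $j=j(k)$ with $k_j\ne0$ such that
\begin{equation}\label{slope}
|\omega_k(\nu+e_j)-\omega_k(\nu)|\ge2\chi\quad\text{for all }\nu\text{ in the domain of }\omega_k .
\end{equation}
This set decreases as $\chi$ increases, and it imposes no upper bound on the strength of the nonlinearity. It contains every Kerr Hamiltonian
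\begin{equation}\label{kerr}
\sum_{j=1}^m\chi_j(a_j^*)^2a_j^2,\qquad |\chi_j|\ge\chi ,
\end{equation}
whatever the signs of the $\chi_j$. Cross-Kerr terms are also allowed. For example, $f(\nu)=\nu^TX\nu$ belongs to the set if $X$ is symmetric and $|X_{jj}|\ge\chi+\max_{l\ne j}|X_{jl}|$ for all $j$.

For $0<\chi\le\beta$ and fixed signs $\sigma_j\in\{-1,1\}$, the set $\W_2(\chi,\beta)$ consists of the functions $f(\nu)=\sum_jf_j(\nu_j)$ such that
\begin{equation}\label{W2}
|f_j(1)-f_j(0)|\le\beta,\qquad 2\chi\le\sigma_j\big(f_j(q+2)-2f_j(q+1)+f_j(q)\big)\le2\beta\quad(q\in\NN).
\end{equation}
It is a subset of $\W_1(\chi,0)$, and it contains (\ref{kerr}) when $\chi\le\sigma_j\chi_j\le\beta$.

\begin{definition}\label{D1}
Let $\varepsilon\ge0$. The system (\ref{HL}) is \emph{robustly mean square stable with exponent $1+\varepsilon$} over a set $\W$ if there are $c_1,c_2>0$ and $c_3\ge0$ such that
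\begin{equation}\label{ms}
\ev{\Lambda}_t\le c_1e^{-c_2t}\ev{\Lambda^{1+\varepsilon}}_0+c_3
\end{equation}
for all $f\in\W$, all initial states and all $t\ge0$.
\end{definition}
Since $x^\dagger x=2\Lambda+n-2$, the case $\varepsilon=0$ is the robust mean square stability of \cite{PET}. The case $\varepsilon>0$ is weaker in its bound on the transient. It still gives an ultimate bound $c_3$ common to all initial states with $\ev{\Lambda^{1+\varepsilon}}_0<\infty$.

\begin{assumption}\label{A1}
Each of $a_1,\dots,a_m$ is a linear combination of the operators $L_w$ and $L_w^*$.
\end{assumption}
This holds whenever each Kerr mode has a loss channel $\sqrt{\kappa_j}\,a_j$ of its own, however weak. Our main result is as follows.

\begin{theorem}\label{T1}
Consider the system (\ref{HL}) and suppose that Assumption \ref{A1} holds. Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] The matrix $\hat F$ is Hurwitz.
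\item[(ii)] For some $\chi>0$ and $\varepsilon\ge0$, the system is robustly mean square stable with exponent $1+\varepsilon$ over $\W_1(\chi,0)$.
\item[(iii)] There is an $\alpha>0$ with the following property. For every $p\ge1$ and $\varepsilon>0$ there is a $\chi_0>0$, and then for every $\delta\ge0$ a constant $c_0$, such that
\begin{equation}\label{main}
\ev{\Lambda^p}_t\le c_0\Big(1+e^{-2\alpha(p+\varepsilon)t}\ev{\Lambda^{p+\varepsilon}}_0\Big)
\end{equation}
for all $f\in\W_1(\chi_0,\delta)$, all initial states and all $t\ge0$.
\end{enumerate}
In (iii), one can take any $\alpha>0$ for which $\hat F+\alpha I$ is Hurwitz.
\end{theorem}

The next two theorems concern the case $\varepsilon=0$. They hold at every Kerr strength and do not use Assumption \ref{A1}.

\begin{theorem}\label{T2}
Let $\chi>0$ and $\delta\ge0$. If (\ref{ms}) holds with $\varepsilon=0$ for even one $f\in\W_1(\chi,\delta)$ and all initial states, then $\hat F$ is Hurwitz.
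\end{theorem}

Given the signs $\sigma_j$, we say that the network has \emph{no resonant couplings} if, for all distinct $j,l\le m$,
\begin{equation}\label{nonres}
(F_1)_{jl}=0\ \text{ when }\sigma_j=\sigma_l,\qquad (F_2)_{jl}=0\ \text{ when }\sigma_j\ne\sigma_l .
\end{equation}
This always holds when $m=1$. It also holds when the Kerr modes interact only through the other modes.

\begin{theorem}\label{T3}
Suppose that the network has no resonant couplings, and let $0<\chi\le\beta$. Then the system is robustly mean square stable with exponent $1$ over $\W_2(\chi,\beta)$ if and only if $\hat F$ is Hurwitz.
\end{theorem}

The proofs use some notation and five lemmas. The Fock basis vectors are $|\nu\rangle$, $\nu\in\NN^n$. We identify a function on $\NN^n$ with the corresponding diagonal operator, so that $\Lambda(\nu)=1+|\nu|_1$. For $R\ge1$, an \emph{$l$-segment of scale $R$} is the set of points of $\NN^n$ which lie on a given line parallel to $e_l$ and satisfy $R\le\Lambda(\nu)<2R$. Let $\mathcal S$ be the algebra of operators $B$ such that $\Lambda^qB\Lambda^q$ is trace class for all $q$. The Hilbert--Schmidt norm is $\|\cdot\|_2$. Unless stated otherwise, $C$ and $c$ denote positive constants which do not depend on $f$, $\chi$, $\delta$, $R$ or the parameter $\mu$ introduced below.

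All unbounded operators below are \emph{band operators}. That is, their entries $\langle\nu'|X|\nu\rangle$ are polynomially bounded and vanish for $|\nu'-\nu|_1>b$, for some $b$. Operator inequalities are understood on rapidly decreasing vectors. If $|\langle\nu'|X|\nu\rangle|\le y(\nu)$, then the inequality $2|\psi_\nu\psi_{\nu'}|\le|\psi_\nu|^2+|\psi_{\nu'}|^2$ gives
\begin{equation}\label{band}
\pm\tfrac12(X+X^*)\le C\tilde y,\qquad \tilde y(\nu)=\sum_{|\nu'-\nu|_1\le b}y(\nu'),
\end{equation}
with $C$ depending only on $b$ and $n$. In particular, a symmetric polynomial of degree $q$ lies between $\pm C\Lambda^{q/2}$. We also use the product rule
\begin{equation}\label{prod}
\G_0(XY)=\G_0(X)Y+X\G_0(Y)+\sum_w[L_w^*,X][Y,L_w].
\end{equation}

The first lemma is of a standard type (see \cite{CF,GMR}). We include a proof because the uniformity in $f$ is needed.

\begin{lemma}\label{L1}
There is a semigroup $\rho_0\mapsto\rho_t$ of completely positive trace preserving maps with the following properties. For every state $\rho_0\in\mathcal S$, $\rho_t$ is the unique continuously differentiable solution in $\mathcal S$ of the master equation $\dot\rho=\G_*(\rho)$, where $\G_*$ is the predual of $\G$. Also, $\ev{\Lambda^q}_t\le e^{C_qt}\ev{\Lambda^q}_0$ for all $q\ge0$, with $C_q$ independent of $f$.
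\end{lemma}

\noindent{\em Proof:}
Compress $H$ and each $L_w$ to the finite dimensional subspace $\Lambda\le R$. Let $\G^R$ be the resulting bounded generator and $\rho^R_t$ its solution. The operator $f$ commutes with $\Lambda$, and the entries of $[x_l,\Lambda^q]$ are $O(\Lambda^{q-1/2})$. Hence (\ref{band}) gives $\G^R(\Lambda^q)\le C_q\Lambda^q$, and the moment bounds hold for $\rho^R_t$ uniformly in $R$ and $f$.

Now fix $f$ and a state $\rho_0\in\mathcal S$. For $R'>R$, the coefficient operators of $\G^R$ and $\G^{R'}$ differ only in entries with $\Lambda\ge R-2$. Therefore $(\G^R_*-\G^{R'}_*)(\rho^R_t)$ has trace norm $O(R^{-q})$ for every $q$, uniformly in $R'$ and locally uniformly in $t$. By Duhamel's formula and trace norm contractivity, $\rho^R_t$ converges in trace norm. The moment bounds then give convergence in $\mathcal S$, and we can pass to the limit in the integrated master equation. The same comparison shows that any solution in $\mathcal S$ equals $\lim\rho_t^R$. This gives uniqueness and the semigroup property. The maps extend to all states by density. \hfill$\Box$

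Moments are lower semicontinuous in trace norm. By truncating the initial state, it therefore suffices to prove upper bounds such as (\ref{ms}) and (\ref{main}) for states supported on finitely many basis vectors.

\begin{lemma}\label{L2}
Let $d=\sum_w[L_w,L_w^*]$, which is a real number. For a symmetric band operator $Z$ and a state $\rho_0\in\mathcal S$,
\begin{equation}\label{purity}
\frac{d}{dt}\tr(Z\rho_t^2)=\tr\big((\G(Z)+d\,Z)\rho_t^2\big)-\sum_w\tr\big([L_w,\rho_t]^*Z[L_w,\rho_t]\big).
\end{equation}
Also, if $K$ is linear in $x$ and $B\in\mathcal S$, then $\|[K^*,B]\|_2=\|[K,B]\|_2$.
\end{lemma}

\noindent{\em Proof:}
The Hamiltonian part of $\G_*$ is a derivation. Expanding the remaining part gives
\begin{align*}
\G_*(\rho^2)-\G_*(\rho)\rho-\rho\G_*(\rho)
&=\sum_w\big(L_w\rho^2L_w^*-L_w\rho L_w^*\rho-\rho L_w\rho L_w^*+\rho L_w^*L_w\rho\big)\\
&=\sum_w[L_w,\rho][L_w,\rho]^*-d\,\rho^2 .
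\end{align*}
Multiplying by $Z$ and taking the trace proves (\ref{purity}). The maps $[K,\cdot]$ and $[K^*,\cdot]$ are adjoint in the Hilbert--Schmidt inner product. They commute because $[K,K^*]$ is a scalar, which gives the last statement. \hfill$\Box$

The following uncertainty inequality shows that an operator cannot concentrate on a small set of photon numbers unless its commutator with $a_l$ is large.

\begin{lemma}\label{L3}
Let $z\ge0$ be a function on $\NN^n$ whose sum over every $l$-segment is at most $\theta$. Then for all $B\in\mathcal S$,
\[
\tr\big(B^*\sqrt{\hat n_l+1}\;z\,B\big)\le\theta\big(6\|B\|_2^2+2\|[a_l,B]\|_2^2\big).
\]
\end{lemma}

\noindent{\em Proof:}
Fix a line parallel to $e_l$ and label its points by $q=\nu_l$. Let $B_q=\langle q|B$ be the corresponding row of $B$. Let $u_q$, $r_q$ and $r'_q$ be the norms of row $q$ of $B$, $[a_l,B]$ and $[a_l^*,B]$ respectively. We have
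\[
\langle q|[a_l,B]=\sqrt{q+1}\,B_{q+1}-B_qa_l,\qquad
\langle q+1|[a_l^*,B]=\sqrt{q+1}\,B_q-B_{q+1}a_l^* .
\]
Multiply these identities on the right by $B_{q+1}^*$ and $B_q^*$ respectively. Their last terms are then complex conjugates. Subtracting the real parts gives
\[
\sqrt{q+1}\,|u_{q+1}^2-u_q^2|\le r_qu_{q+1}+r'_{q+1}u_q .
\]
Hence $v_q=\sqrt{q+1}\,u_q^2$ satisfies $|v_{q+1}-v_q|\le r_qu_{q+1}+r'_{q+1}u_q+u_{q+1}^2$.

Let $R\in\{1,2,4,\dots\}$, and suppose that the segment $I$ of scale $R$ on this line is nonempty. Let $I'$ be the part of the line on which $R\le\Lambda<4R$. It has at least $2R$ points, and $q+1<4R$ on it, so that $\min_{I'}v\le\sum_{I'}u_q^2$. Adding the variation of $v$ over $I'$, we obtain
\[
\sum_Iz\,v\le\theta\max_Iv\le\theta\sum_{I'}\big(3u_q^2+\tfrac12r_q^2+\tfrac12(r_q')^2\big).
\]
Each point lies in at most two of the sets $I'$. Sum over $R$ and over all lines, and use the last statement of Lemma \ref{L2}. \hfill$\Box$

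Next, we show that terms of nonzero charge can be cancelled, apart from an error of the kind controlled by Lemma \ref{L3}. In connection with $\W_2$, a charge $k\in\mathcal K$ is called \emph{nonresonant} if the nonzero numbers $\sigma_jk_j$ all have the same sign.

\begin{lemma}\label{L4}
Let $A$ be a symmetric polynomial of degree at most $2s$, all of whose monomials have charges in $\mathcal K$. For every $f\in\W_1(\chi,\delta)$ and $\mu\ge1$, there are a symmetric band operator $Y$ and functions $0\le z_l\le C$, $l=1,\dots,m$, such that
\begin{equation}\label{corr}
\pm Y\le C\Lambda^{s-1/2},\qquad
\pm\big(A+\G(Y)\big)\le C(1+\delta)\Lambda^{s-1/2}+\Lambda^s\,\Xi,
\end{equation}
where $\Xi=\sum_l\sqrt{\hat n_l+1}\,z_l$. On every $l$-segment $I$ of scale $R$,
\begin{equation}\label{sums}
\sum_Iz_l\le C\Big(\frac1{\sqrt\mu}+\frac{\sqrt\mu}{\chi}+\frac1{\sqrt R}\Big),\qquad
\sum_Iz_l^2\le C\Big(\frac1\mu+\frac{\sqrt\mu}{\chi\sqrt R}+\frac1R\Big).
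\end{equation}
If $f\in\W_2(\chi,\beta)$ and all charges in $A$ are nonresonant, then in addition
\begin{equation}\label{Xi}
\Xi\le C'\big(\mu^{-1}+\mu^{1/4}\Lambda^{-1/4}\big),
\end{equation}
where $C'$ may depend on $\chi$ and $\beta$, but not on $f$ or $\mu$.
\end{lemma}

\noindent{\em Proof:}
Write $A=\sum_{k\in\mathcal K}A_k$, where $A_k$ has charge $k$. Extend $\omega_k$ to $\NN^n$ by ignoring the last $n-m$ coordinates and replacing $\nu_l$ by $\max(\nu_l,-k_l)$ for $l\le m$. The extension is monotone on coordinate lines, and it satisfies (\ref{slope}) whenever $\nu_{j(k)}\ge2$. Since $A_k|\nu\rangle=0$ at the points where a replacement was made, $[f_0,A_k]=A_k\omega_k$. Define
\[
h_k=\frac{\omega_k}{\omega_k^2+\mu\Lambda},\qquad
\eta_k=1-\omega_kh_k=\frac{\mu\Lambda}{\omega_k^2+\mu\Lambda},\qquad
Y_0=i\sum_kA_kh_k ,
\]
and let $Y=\frac12(Y_0+Y_0^*)$. Since $|h_k|\le\Lambda^{-1/2}$, the entries of $Y_0$ are at most $C\Lambda^{s-1/2}$ in modulus. This gives the bound on $Y$. Moreover,
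\begin{equation}\label{resid}
A+\G(Y_0)=\sum_kA_k\eta_k+i[f-f_0,Y_0]+i\sum_k\G_0(A_kh_k).
\end{equation}

We estimate the entries in column $\nu$ of each term. Every monomial in $A_k$ contains $a_j$ or $a_j^*$ for $j=j(k)$, because $k_j\ne0$. Thus the entries of $A_k\eta_k$ are bounded by $C\Lambda^{s-1/2}\sqrt{\nu_j+1}\,\eta_k(\nu)$. Those of $[f-f_0,Y_0]$ are bounded by $C\delta\Lambda^{s-1/2}$.

For the last term, the function $h=\omega/(\omega^2+\mu\Lambda)$ satisfies $|\partial_\omega h|\le(\omega^2+\mu\Lambda)^{-1}$ and $|\partial_\Lambda h|\le\Lambda^{-3/2}$. Therefore
\[
|h_k(\nu+e_l)-h_k(\nu)|\le\Lambda(\nu)^{-3/2}+\tau_{kl}(\nu),\qquad
\tau_{kl}(\nu)=\left|\int_{\omega_k(\nu)}^{\omega_k(\nu+e_l)}\frac{du}{u^2+\mu\Lambda(\nu)}\right| .
\]
Note that $\tau_{kl}=0$ for $l>m$. The entries of $[a_l,h_k]$ and $[a_l^*,h_k]$ joining $\nu$ and $\nu+e_l$ are at most $\sqrt{\nu_l+1}$ times this bound. The operator $\G_0(h_k)$ is a linear combination of products of one such commutator and one entry of $x$. Also, $\G_0(A_k)$ and $[L_w^*,A_k]$ are polynomials of degree at most $2s$. By (\ref{prod}), the entries of $\G_0(A_kh_k)$ are thus bounded by
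\[
C\Lambda^{s-1/2}+C\Lambda^{s+1/2}\sum_{l\le m}\sqrt{\nu_l+1}\sum_{|\nu'-\nu|_1\le2}\tau_{kl}(\nu').
\]
A bounded shift of $\nu$ changes $\Lambda$ and $\nu_l+1$ by bounded factors. Applying (\ref{band}) to (\ref{resid}) now proves (\ref{corr}), with
\[
z_l(\nu)=C\sum_{|\nu'-\nu|_1\le b}\Big(\sum_k\Lambda^{1/2}\tau_{kl}+\sum_{k:\,j(k)=l}\Lambda^{-1/2}\eta_k\Big)(\nu')
\]
for some $b$ depending only on $s$.

Let $I$ be an $l$-segment of scale $R$. By monotonicity, the intervals of integration in $\tau_{kl}(\nu)$, $\nu\in I$, do not overlap. Hence
\[
\sum_I\Lambda^{1/2}\tau_{kl}\le\sqrt{2R}\int_{-\infty}^{\infty}\frac{du}{u^2+\mu R}=\frac{\pi\sqrt2}{\sqrt\mu}.
\]
If $l=j(k)$, then after the removal of at most two points, the values of $\omega_k$ on $I$ are separated by at least $2\chi$. Hence
\[
\sum_I\Lambda^{-1/2}\eta_k\le\frac1{\sqrt R}\Big(4+\frac1{2\chi}\int_{-\infty}^{\infty}\frac{2\mu R\,du}{u^2+2\mu R}\Big)\le\frac4{\sqrt R}+\frac{\pi\sqrt\mu}{\chi}.
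\]
The individual terms in these two sums are at most $\pi\sqrt{2/\mu}$ and $R^{-1/2}$ respectively, which also bounds the sums of their squares. A bounded shift of $I$ is covered by a bounded number of segments of comparable scale. This proves (\ref{sums}) and $z_l\le C$.

Finally, let $f=f_0\in\W_2(\chi,\beta)$. Then $\tau_{kl}\le4\beta/(\mu\Lambda)$, which gives the first term in (\ref{Xi}). By (\ref{W2}), $\sigma_j(f_j(q+1)-f_j(q))\ge2\chi q-\beta$. For a nonresonant $k$ and $j=j(k)$, it follows that $|\omega_k(\nu)|\ge2\chi(\nu_j-2)-2\beta$. Since $\eta_k\le\eta_k^{1/4}\le\min\{1,(\mu\Lambda)^{1/4}|\omega_k|^{-1/2}\}$, we obtain $\sqrt{\nu_j+1}\,\eta_k\le C'(\mu\Lambda)^{1/4}$. This gives the second term. \hfill$\Box$

\begin{lemma}\label{L5}
Suppose that $\alpha'>0$ and $\hat F+\alpha'I$ is Hurwitz. Let $s$ be an odd positive integer. For every $f\in\W_1(\chi,\delta)$ and $\mu\ge1$, there is a symmetric band operator $Z$ such that
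\begin{equation}\label{Z}
c\Lambda^s\le Z\le C\Lambda^s,\qquad
\G(Z)\le-2\alpha'sZ+C(1+\delta)\Lambda^{s-1/2}+\Lambda^s\,\Xi,
\end{equation}
with $\Xi$ as in Lemma \ref{L4}. If $f\in\W_2(\chi,\beta)$ and (\ref{nonres}) holds, then $\Xi$ satisfies (\ref{Xi}).
\end{lemma}

\noindent{\em Proof:}
Let $P=\int_0^\infty e^{2\alpha't}e^{\hat F^\dagger t}e^{\hat Ft}dt>0$, so that $P\hat F+\hat F^\dagger P\le-2\alpha'P$. Like $\hat F$, the matrix $P$ only links entries of $x$ having the same charge. Hence $V=x^\dagger Px$ commutes with $f$. By (\ref{prod}),
\begin{equation}\label{GV}
\G(V)=x^\dagger(P\hat F+\hat F^\dagger P)x+A_P+\lambda_P,
\end{equation}
where
\[
A_P=x^\dagger\big(P(F-\hat F)+(F-\hat F)^\dagger P\big)x,\qquad
\lambda_P=\sum_w[x,L_w]^\dagger P[x,L_w]\ge0 .
\]
Here $\lambda_P$ is a number, and all charges in $A_P$ belong to $\mathcal K$. The rows of $P$ corresponding to Kerr modes have only a diagonal entry. Hence (\ref{nonres}) implies that all charges in $A_P$ are nonresonant.

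Write $s=2\ell+1$. Reordering the factors in a polynomial changes it by a polynomial whose degree is lower by at least two. Thus (\ref{prod}) shows that $\G(V^s)-sV^\ell\G(V)V^\ell$ has degree at most $2s-2$, and so
\[
\G(V^s)\le-2\alpha'sV^s+sV^\ell A_PV^\ell+C\Lambda^{s-1}.
\]
Similarly, up to terms of degree at most $2s-2$, $V^s$ equals $(x^{\otimes s})^\dagger P^{\otimes s}x^{\otimes s}$, where $x^{\otimes s}$ is the vector of ordered products of $s$ entries of $x$. Comparing $P^{\otimes s}$ with a multiple of the identity gives $V^s\ge c\Lambda^s-C\Lambda^{s-1}$.

Now apply Lemma \ref{L4} to $A=sV^\ell A_PV^\ell$, which has no charges other than those of $A_P$. Then $Z=V^s+Y+C_0$ satisfies (\ref{Z}) for a sufficiently large $C_0$, which is independent of $f$, $\chi$, $\delta$ and $\mu$. \hfill$\Box$

\medskip
\noindent{\em Proof of Theorem \ref{T1}.}
The implication (iii)$\Rightarrow$(ii) follows by taking $p=1$ and $\delta=0$.

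(i)$\Rightarrow$(iii). Choose $\alpha'>\alpha>0$ such that $\hat F+\alpha'I$ is Hurwitz. Given $p$ and $\varepsilon$, fix an odd $s$ so large that
\begin{equation}\label{s}
2(\alpha'-\alpha)s\ge d+2,\qquad q:=\frac{s-n-1}2\ge p,\qquad p':=\frac{ps}{2q}<p+\varepsilon .
\end{equation}
Let $\chi\ge1$ and $f\in\W_1(\chi,\delta)$, and take $Z$ from Lemma \ref{L5} with $\mu=\chi$. For a state $\rho_0\in\mathcal S$, put
\[
u(t)=\tr(Z\rho_t^2),\qquad B=\Lambda^{s/2}\rho_t,\qquad Q=\sum_{l\le m}\|[a_l,B]\|_2^2 .
\]
Then $c\|B\|_2^2\le u\le C\|B\|_2^2$.

We first bound the dissipation term in (\ref{purity}) from below. Assumption \ref{A1} and the last statement of Lemma \ref{L2} give $Q\le C\sum_w\|[L_w,B]\|_2^2$. Also,
\[
[L_w,B]=\Lambda^{s/2}[L_w,\rho_t]+[L_w,\Lambda^{s/2}]\rho_t ,
\]
and the entries of $[L_w,\Lambda^{s/2}]$ are $O(\Lambda^{(s-1)/2})$. Since $Z\ge c\Lambda^s$, there is a $c_*>0$ such that
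\begin{equation}\label{diss}
\sum_w\tr\big([L_w,\rho_t]^*Z[L_w,\rho_t]\big)\ge c_*Q-C\tr(\Lambda^{s-1}\rho_t^2).
\end{equation}

Next we bound the resonant term. By (\ref{sums}), the restriction of $z_l$ to $\Lambda\ge2\chi$ has sum at most $C\chi^{-1/2}$ on every $l$-segment. On the set $\Lambda<2\chi$, we have $\Lambda^s\Xi\le C\chi^{s+1/2}$. Lemma \ref{L3} and the bound $\tr\rho_t^2\le1$ therefore give
\begin{equation}\label{res}
\tr(\Lambda^s\Xi\rho_t^2)\le C_*\chi^{-1/2}(u+Q)+C\chi^{s+1/2}.
\end{equation}

The constants $c_*$ and $C_*$ do not depend on $f$, $\chi$ or $\delta$. We fix $\chi=\chi_0\ge1$ such that $C_*\chi_0^{-1/2}\le\min(1,c_*)$. In the rest of the proof of this implication, constants may depend on $\chi_0$ and $\delta$. The sum of the terms of order $\Lambda^{s-1/2}$ in (\ref{Z}) and $\Lambda^{s-1}$ in (\ref{diss}) is at most $Z+C$. Substituting (\ref{Z}), (\ref{diss}) and (\ref{res}) into (\ref{purity}) gives
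\[
\dot u\le(d+2-2\alpha's)u+C\le-2\alpha su+C .
\]
Consequently,
\begin{equation}\label{HS}
\|\Lambda^{s/2}\rho_t\|_2\le C\big(1+e^{-\alpha st}\|\Lambda^{s/2}\rho_0\|_2\big).
\end{equation}

It remains to pass from (\ref{HS}) to moments. Since $\tr\Lambda^{-n-1}<\infty$, the Cauchy--Schwarz inequality gives $\ev{\Lambda^q}_t\le C\|\Lambda^{s/2}\rho_t\|_2$. If $\rho_0$ is supported on $\Lambda\le R$, then (\ref{HS}) and Jensen's inequality give
\begin{equation}\label{supp}
\ev{\Lambda^p}_t\le\ev{\Lambda^q}_t^{p/q}\le C\big(1+(e^{-2\alpha t}R)^{p'}\big).
\end{equation}
Fix $t$ and put $\Omega=e^{-2\alpha t}\Lambda$. Decompose a finitely supported unit vector as $\psi=\sum_{l\ge0}\psi_l$, where $\Omega\le1$ on the support of $\psi_0$, and $2^{l-1}<\Omega\le2^l$ on the support of $\psi_l$ for $l\ge1$. For $\rho_0=|\psi\rangle\langle\psi|$, the quantity $\ev{\Lambda^p}_t$ is a nonnegative quadratic form in $\psi$, so its square root satisfies the triangle inequality. Using (\ref{supp}) and $p'<p+\varepsilon$, we obtain
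\[
\ev{\Lambda^p}_t\le C\Big(\sum_l2^{lp'/2}\|\psi_l\|\Big)^2\le C\sum_l2^{l(p+\varepsilon)}\|\psi_l\|^2\le C\big(1+\ev{\Omega^{p+\varepsilon}}_0\big).
\]
This is (\ref{main}). It extends to all states by linearity and truncation.

(ii)$\Rightarrow$(i). Fix $T>0$. Let $\rho_0$ be the thermal state with mean photon number $R\ge1$ in each mode. It satisfies
\begin{equation}\label{thermal}
\ev{\Lambda^q}_0\le C_qR^q\ \ (q\ge0),\qquad \tr\rho_0^2=(2R+1)^{-n},\qquad \ev{x^\dagger Px}_0\ge R\tr P\ \ (P\ge0).
\end{equation}
The identity (\ref{GV}) applies to $P(t)=e^{\hat F^\dagger(T-t)}e^{\hat F(T-t)}$, which satisfies $\dot P+P\hat F+\hat F^\dagger P=0$. Integrating it gives, for every $f$,
\begin{equation}\label{lower}
\ev{x^\dagger x}_T\ge R\,\|e^{\hat FT}\|_2^2+\int_0^T\ev{A_{P(t)}}_t\,dt .
\end{equation}

Take $f(\nu)=\xi\sum_{j\le m}\zeta_j\nu_j^2$, where the numbers $\zeta_j\ge1$ are linearly independent over the rationals. This function belongs to $\W_1(\chi,0)$ for $\xi\ge\chi$. We claim that the integral in (\ref{lower}) tends to zero as $\xi\to\infty$.

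By Lemma \ref{L1} and (\ref{band}), compressing $A_{P(t)}$ to the subspace $\Lambda\le K$ changes the integral by $O(1/K)$, uniformly in $\xi$. The compression is a finite linear combination, with coefficients smooth in $t$, of operators $E=|\nu'\rangle\langle\nu|$ for which $\nu'$ and $\nu$ differ in a Kerr coordinate. For each of these, $\G(E)=i\xi\omega E+\G_0(E)$, where $\omega\ne0$ and $\G_0(E)$ is a fixed bounded operator. An integration by parts shows that its contribution is $O(1/\xi)$. This proves the claim.

It follows from (\ref{ms}) and (\ref{lower}) that
\[
R\,\|e^{\hat FT}\|_2^2\le2c_1e^{-c_2T}\ev{\Lambda^{1+\varepsilon}}_0+2c_3+n .
\]
Let $T\to\infty$ and then $R\to\infty$. We obtain $e^{\hat FT}\to0$, so $\hat F$ is Hurwitz. \hfill$\Box$

\medskip
\noindent{\em Proof of Theorem \ref{T2}.}
We again use the thermal state and (\ref{lower}), but now $f$ is fixed and $R\to\infty$. Constants in this proof may depend on $T$, $\chi$ and $\delta$. It suffices to show that the integral in (\ref{lower}) is $o(R)$. Indeed, dividing by $R$ and using (\ref{ms}) with $\varepsilon=0$ then gives $\|e^{\hat FT}\|_2^2\le2nc_1e^{-c_2T}$ for all $T$.

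Expand $A_{P(t)}$, with smooth real coefficients, in a fixed basis of the symmetric quadratic polynomials with charges in $\mathcal K$. Apply Lemma \ref{L4} to each basis element $A$, with $s=1$ and $\mu=R^{1/2}$. We have
\[
\ev{A}_t=-\frac d{dt}\ev{Y}_t+\ev{A+\G(Y)}_t .
\]
After an integration by parts, (\ref{corr}), (\ref{thermal}) and Lemma \ref{L1} bound the contribution of $A$ by
\[
CR^{1/2}+C\sum_l\sup_{t\le T}\ev{\Lambda^{3/2}z_l}_t .
\]

Define $K$ by $K^{n/2+1}=R^{1/16}$. Since $z_l\le C$, the region $\Lambda>KR$ contributes at most $C_qR^{3/2}K^{-q}$ to $\ev{\Lambda^{3/2}z_l}_t$ for every $q$, and this is bounded for large $q$. There are at most $(2R')^{n-1}$ nonempty $l$-segments of scale $R'$. Summing the second bound in (\ref{sums}) over dyadic $R'\le KR$ gives
\[
\sum_{\Lambda(\nu)\le KR}\Lambda^3z_l^2\le C\sum_{R'}(R')^{n+2}\big(R^{-1/2}+R^{1/4}(R')^{-1/2}\big)\le C(KR)^{n+2}R^{-1/4}.
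\]
Lemma \ref{L2} with $Z=I$ and (\ref{thermal}) give $\|\rho_t\|_2\le CR^{-n/2}$ for $t\le T$. By the Cauchy--Schwarz inequality, the region $\Lambda\le KR$ contributes at most $CK^{n/2+1}R^{7/8}=CR^{15/16}$. Hence the integral in (\ref{lower}) is $o(R)$. \hfill$\Box$

\medskip
\noindent{\em Proof of Theorem \ref{T3}.}
Necessity follows from Theorem \ref{T2}. If $\hat F$ is Hurwitz, apply Lemma \ref{L5} with $s=1$, $\delta=0$ and a small $\alpha'>0$. By (\ref{Xi}),
\[
\G(Z)\le-2\alpha'Z+C\Lambda^{1/2}+C'\mu^{-1}\Lambda+C'\mu^{1/4}\Lambda^{3/4}.
\]
Since $Z\ge c\Lambda$, we can fix $\mu$ so large that $C'\mu^{-1}\Lambda\le\alpha'Z/2$. Then $\G(Z)\le-\alpha'Z+\lambda$ for a constant $\lambda$ which does not depend on $f\in\W_2(\chi,\beta)$. Thus $\ev{Z}_t\le e^{-\alpha't}\ev{Z}_0+\lambda/\alpha'$. Together with $c\Lambda\le Z\le C\Lambda$, this gives (\ref{ms}) with $\varepsilon=0$. \hfill$\Box$

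\begin{observation}\label{O1}
Suppose that $f=\sum_jf_j(\nu_j)$, where the second difference of each $f_j$ tends to $+\infty$ or to $-\infty$. For any $\chi_0$, we can change finitely many values of $f_j$, by backward recursion, so that its second difference has constant sign and modulus at least $2\chi_0$. Hence $f\in\W_1(\chi_0,\delta)$ for some $\delta$. Therefore, if Assumption \ref{A1} holds and $\hat F$ is Hurwitz, then (\ref{main}) holds for this $f$ for all $p\ge1$ and $\varepsilon>0$, with no condition on its strength.
\end{observation}

\begin{observation}\label{O2}
An arbitrarily weak Kerr medium can destroy mean square stability. Take $n=2$, $m=1$,
\[
H=g(a_1^*a_2+a_2^*a_1)+\chi(a_1^*)^2a_1^2,\qquad L=[\sqrt\kappa\,a_1,\ \sqrt\gamma\,a_2^*]^T,
\]
with $\kappa>\gamma>0$ and $4g^2>\kappa\gamma$. Then $F$ is Hurwitz, but $\hat F$ has the eigenvalue $\gamma/2$. By Theorem \ref{T2}, (\ref{ms}) with $\varepsilon=0$ fails for every $\chi\ne0$.
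\end{observation}

\section{Analysis of two coupled cavities containing Kerr media}\label{sec:example}
We now consider two identical coupled cavities, in which the symmetric mode is amplified and the antisymmetric mode is damped. With $a_\pm=(a_1\pm a_2)/\sqrt2$, the model is
\begin{equation}\label{dimer}
H=-g(a_1^*a_2+a_2^*a_1)+\varphi(\hat n_1)+\varphi(\hat n_2),\qquad
L=\begin{bmatrix}\sqrt\gamma\,a_+^*\\ \sqrt\kappa\,a_-\end{bmatrix},
\end{equation}
where $g>0$ and $\kappa>\gamma>0$. Assumption \ref{A1} holds. The matrix $F$ has the eigenvalue $\gamma/2+ig$, so the small gain and Popov conditions of \cite{PUJ,PET} fail. However, $\hat F=-\frac14(\kappa-\gamma)I$ is Hurwitz.

The classical equations for the complex amplitudes $b_1,b_2$ of this system are $\dot b_j=(F_1b)_j-i\varphi'(|b_j|^2)b_j$. For every $\varphi$, they have solutions with $b_1=b_2$ and $|b_j(t)|^2=e^{\gamma t}|b_j(0)|^2$. The quantum system behaves differently. We call it \emph{exponentially unstable} if $\ev{\Lambda}_t$ grows at least exponentially from some initial state with finitely many photons. This excludes (\ref{ms}) for every $\varepsilon$.

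\begin{theorem}\label{T4}
Consider the system (\ref{dimer}), and let $\chi>0$.
\begin{enumerate}
\item[(a)] If the medium saturates, in the sense that $\varphi(q)$ is affine for all sufficiently large $q$, then the system is exponentially unstable.
\item[(b)] If $\varphi(q)=\chi q^r$ with $1<r<2$, then the system is exponentially unstable for every $\chi$.
\item[(c)] If $\varphi(q)=\chi q^2$, then the system is exponentially unstable for $\chi<4g\gamma/(\kappa+\gamma)$. Given $p\ge1$ and $\varepsilon>0$, it satisfies (\ref{main}) for all sufficiently large $\chi$.
\item[(d)] If $\varphi(q)=\chi q^r$ with $r>2$, then the system satisfies (\ref{main}) for every $\chi$, $p\ge1$ and $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\noindent{\em Proof:}
The stability statements follow from Theorem \ref{T1} and Observation \ref{O1}. In the rest of the proof, constants may depend on $\varphi$. Let $\hat n_\pm=a_\pm^*a_\pm$, and let $\psi_R$ be the state with $\hat n_+=R$ and $\hat n_-=0$.

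(a) Let $X=a_1^*a_2+a_2^*a_1=\hat n_+-\hat n_-\le\Lambda$. The entries of $[\varphi(\hat n_1)+\varphi(\hat n_2),X]$ vanish unless $\nu_1$ or $\nu_2$ is below a fixed bound, and so they are $O(\Lambda^{1/2})$. Hence
\[
\G(X)\ge\gamma(\hat n_++1)+\kappa\hat n_--C\Lambda^{1/2}\ge\tfrac\gamma2X-C .
\]
Starting from $\psi_R$ with $R$ large, $\ev{X}_t$ grows exponentially.

For (b) and (c), define
\[
U(\nu)=\varphi(\nu_1)+\varphi(\nu_2)-2\varphi\Big(\frac{\nu_1+\nu_2}2\Big)\ge0,\qquad
W=\Lambda-\vartheta(2g\hat n_-+U),\qquad \vartheta=\frac{\kappa+\gamma}{2g\kappa}.
\]
The operator $2g\hat n_-+U$ differs from $H$ by a function of $\Lambda$. Hence $W$ commutes with $H$, and also $W\le\Lambda$. Let $\mathcal D=\G-i[H,\cdot]$ be the dissipative part of the generator. Since $\mathcal D(\Lambda)=\gamma\Lambda-(\kappa+\gamma)\hat n_-$ and $\mathcal D(\hat n_-)=-\kappa\hat n_-$, we have
\begin{equation}\label{GW}
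\G(W)=\gamma\Lambda-\vartheta\,\mathcal D(U).
\end{equation}

(c) Here $U=\chi D^2/2$, where $D=\hat n_1-\hat n_2=a_+^*a_-+a_-^*a_+$. The product rule gives
\[
\mathcal D(D^2)=-(\kappa-\gamma)D^2+\kappa\hat n_++\gamma(\hat n_-+1)\le\kappa\Lambda .
\]
Thus $\G(W)\ge\lambda\Lambda\ge\lambda W$ if $\lambda=\gamma-\chi(\kappa+\gamma)/(4g)$ is positive. Starting from the vacuum, $\ev{\Lambda}_t\ge\ev{W}_t\ge e^{\lambda t}$.

(b) Regard $U$ as a function on $[0,\infty)^2$, homogeneous of degree $r$, and let $U'=(\partial_1U+\partial_2U)/2$. For $\nu\ne0$, write $\nu_1=\bar\nu(1+y)$ and $\nu_2=\bar\nu(1-y)$, and put $v=\sqrt{1-y^2}$. The function $(1+y)^r+(1-y)^r$ has second derivative at least $2r(r-1)$. This fact, the concavity of $\varphi'$ and the arithmetic--geometric mean inequality give
\[
\chi r(r-1)\bar\nu^ry^2\le U\le C\bar\nu^ry^2,\qquad 0\le-U'\le\chi r\bar\nu^{r-1}(1-v^{r-1}).
\]
Now $v(1-v^{r-1})\le(r-1)v\log(1/v)\le(r-1)y^2/2$, and $1-v^{r-1}\le y^2$. Hence, on $\NN^2$,
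\begin{equation}\label{Uineq}
\sqrt{\nu_1\nu_2}\,|U'|\le\tfrac12U,\qquad |U'|\le CU/\Lambda .
\end{equation}
Also, $|\partial_jU|\le C\Lambda^{r-1}$, and $\partial_jU$ varies by at most $C(\nu_j+1)^{r-2}$ within distance $2$ of $\nu$.

By Euler's identity, the diagonal entry of $\mathcal D(U)$ at $\nu$ is
\[
\frac12\sum_{j=1}^2\Big(\kappa\nu_j\big(U(\nu-e_j)-U(\nu)\big)+\gamma(\nu_j+1)\big(U(\nu+e_j)-U(\nu)\big)\Big)
=-\frac{(\kappa-\gamma)r}2U+O(\Lambda^{r-1}).
\]
The only other nonzero entries join points $\nu+e_1$ and $\nu+e_2$. With $\bar U=\frac12(U(\nu+e_1)+U(\nu+e_2))$, they equal
\[
\tfrac12\sqrt{(\nu_1+1)(\nu_2+1)}\,\Big(\kappa\big(\bar U-U(\nu)\big)+\gamma\big(U(\nu+e_1+e_2)-\bar U\big)\Big).
\]
Each row has at most two such entries. In row $\nu$, their moduli sum to at most
\[
(\kappa+\gamma)\big(\sqrt{\nu_1\nu_2}+\Lambda^{1/2}\big)|U'(\nu)|+C\Lambda^{r'},\qquad r'=\max(\tfrac12,r-1)<1 .
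\]
A symmetric matrix is bounded above by its diagonal plus these row sums. By (\ref{Uineq}),
\[
\mathcal D(U)\le\Big(\gamma-\frac{(\kappa-\gamma)(r-1)}2+C\Lambda^{-1/2}\Big)U+C\Lambda^{r'}\le\gamma'U+C\Lambda^{r'}
\]
for some $\gamma'\in(0,\gamma)$. Then (\ref{GW}) gives
\[
\G(W)\ge\gamma'W+(\gamma-\gamma')\Lambda-C\Lambda^{r'}\ge\gamma'W-C .
\]
In the state $\psi_R$, the mean of $(\hat n_1-\hat n_2)^2$ is $R$. Hence $\ev{U}_0\le CR^{r-1}$, and $\ev{W}_0\to\infty$ as $R\to\infty$. For large $R$, it follows that $\ev{W}_t$ grows exponentially. \hfill$\Box$

Thus a lower bound on the strength is needed in Theorem \ref{T1}. Among the powers $r>1$, the Kerr case $r=2$ is the only one in which the stability of (\ref{dimer}) depends on the strength. Parts (a) and (c) also show that the stability of a Kerr network cannot in general be decided by saturating the nonlinearity, however high the saturation level is taken.

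\section{Conclusions}\label{sec:conclusions}
We have shown that the robust stability of a linear quantum network with strong unsaturated Kerr media, each directly exposed to noise, is decided by the averaged drift matrix. For networks without resonant couplings, the same test decides mean square stability in the sense of \cite{PET} at every Kerr strength. The two cavity example shows that the stability obtained can be absent from both the classical model and the saturated model.

For networks with resonant couplings, we have not determined whether one can take $\varepsilon=0$ in (\ref{main}), or whether Assumption \ref{A1} can be dropped. The proof also does not give the smallest admissible value of $\chi_0$.

\begin{thebibliography}{99}
\bibitem{PUJ} I.~R. Petersen, V.~Ugrinovskii and M.~R. James, ``Robust stability of uncertain quantum systems,'' arXiv:1203.2676, 2012.
\bibitem{JPU} M.~R. James, I.~R. Petersen and V.~Ugrinovskii, ``A Popov stability condition for uncertain linear quantum systems,'' arXiv:1303.1654, 2013.
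\bibitem{PET} I.~R. Petersen, ``Quantum Popov robust stability analysis of an optical cavity containing a saturated Kerr medium,'' arXiv:1304.5384, 2013.
\bibitem{SVP} A.~Kh. Sichani, I.~G. Vladimirov and I.~R. Petersen, ``Robust mean square stability of open quantum stochastic systems with Hamiltonian perturbations in a Weyl quantization form,'' arXiv:1503.02122, 2015.
\bibitem{JG} M.~R. James and J.~E. Gough, ``Quantum dissipative systems and feedback control design by interconnection,'' \emph{IEEE Trans. Automat. Control}, vol.~55, 2010.
\bibitem{DW} P.~D. Drummond and D.~F. Walls, ``Quantum theory of optical bistability. I. Nonlinear polarisability model,'' \emph{J. Phys. A}, vol.~13, 1980.
\bibitem{RC} D.~Roberts and A.~A. Clerk, ``Driven-dissipative quantum Kerr resonators: new exact solutions, photon blockade and quantum bistability,'' arXiv:1910.00574, 2019.
\bibitem{GMR} P.~Gondolf, T.~M\"obus and C.~Rouz\'e, ``Energy preserving evolutions over bosonic systems,'' arXiv:2307.13801, 2023.
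\bibitem{KMHM} E.-J. Kuo, A.~Motamedi, M.~Hafezi and S.~Mehraban, ``The computational complexity of bosonic Lindbladian fixed points,'' arXiv:2611.25519, 2026.
\bibitem{PC} A.~Pocklington and A.~A. Clerk, ``Stability via symmetry breaking in interacting driven systems,'' arXiv:2307.16743, 2023.
\bibitem{TSZ} R.~J.~L. Tuquero, K.~Seibold and O.~Zilberberg, ``To $\mathcal{PT}$ or not to $\mathcal{PT}$: Noise-induced escape and nonlinear-damping stabilization in a parity-time dimer,'' arXiv:2608.14468, 2026.
\bibitem{HM} M.~Hairer and J.~C. Mattingly, ``Slow energy dissipation in anharmonic oscillator chains,'' arXiv:0712.3884, 2007.
\bibitem{KP} S.~B. Kuksin and A.~L. Piatnitski, ``Khasminskii--Whitham averaging for randomly perturbed KdV equation,'' \emph{J. Math. Pures Appl.}, vol.~89, 2008.
\bibitem{CKRZ} P.~Constantin, A.~Kiselev, L.~Ryzhik and A.~Zlato\v{s}, ``Diffusion and mixing in fluid flow,'' \emph{Ann. of Math.}, vol.~168, 2008.
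\bibitem{ASS} R.~Abta, M.~Schiffer and N.~M. Shnerb, ``Amplitude dependent frequency, desynchronization, and stabilization in noisy metapopulation dynamics,'' arXiv:cond-mat/0608108, 2006.
\bibitem{CF} A.~M. Chebotarev and F.~Fagnola, ``Sufficient conditions for conservativity of minimal quantum dynamical semigroups,'' \emph{J. Funct. Anal.}, vol.~153, 1998.
\end{thebibliography}

\end{document}
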